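# A SHORT PROOF OF BAÑOS'S THEOREM ON PSEUDO-GAMES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

A *pseudo-game*, in the terminology of Baños [3], is a two-person zero-sum game whose rules are not fully known to at least one player. Baños showed that a player who knows only his own finitely many pure strategies can still secure the value in the long run, provided the payoffs have uniformly bounded second moments. We give a short proof of this theorem under its original hypotheses.

Let $A=\{a_1,\dots,a_m\}$ be the set of pure strategies of player I, and let $A^*$ be the set of distributions $p=(p(1),\dots,p(m))$ on $A$. The pure strategies of player II form an arbitrary measurable space $(B,\mathcal B)$, and $B^*$ is the set of distributions on it. When $a$ and $b$ are played, the loss of player I has distribution $P_{(a,b)}$ on the real line. Put

$$R(p,q)=\sum_{j=1}^m p(j)\int\!\!\int x\,dP_{(a_j,b)}(x)\,dq(b),\qquad F(p)=\sup_{q\in B^*}R(p,q).\tag{1.1}$$

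The value of the corresponding game with complete information is $v_G=\inf_{p\in A^*}F(p)$.

The pseudo-game is repeated indefinitely, and each repetition is called a *subgame*. In the $t$th subgame both players choose mixed strategies, pure strategies $a$ and $b$ are drawn from these independently, and the loss $X_t$ is drawn from $P_{(a,b)}$. A rule $P$ for player I gives his mixed strategy as a function of his earlier mixed strategies and losses. It has no access to $B$, to the distributions $P_{(a,b)}$, or to the pure strategies drawn, even his own. A rule $Q$ for player II may use full knowledge of the game, of $P$, and of everything that happened in earlier subgames.

**THEOREM (Baños).** *Let the pseudo-game $G$ satisfy:*

(i) *Player* I *has $m$ pure strategies, $2\le m<\infty$.*

(ii) *$M=\sup_{a,b}\int x^2\,dP_{(a,b)}(x)$ is finite, and $b\mapsto P_{(a,b)}(C)$ is $\mathcal B$-measurable for each $a\in A$ and each Borel set $C$.*

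*There is a nonempty class of rules $\{P\}_m$, depending only on $m$, such that for every $P\in\{P\}_m$ and every rule $Q$,*

$$\Pr\Big(\limsup_{N\to\infty}N^{-1}\sum_{t=1}^N X_t\le v_G\ \Big|\ P,Q\Big)=1.$$

Our rules are given by the single formula (3.2), which applies a known bandit index [4] to a growing list of mixed strategies. The proof consists of one application of Kolmogorov's inequality and a look at the last time each strategy was used. With a suitable list and parameters, the same argument improves the exponent in the convergence rate of [3] from $(2m+1)/(2m+2)+\epsilon$ to $(2m-1)/(2m)+\epsilon$. Earlier work is discussed in Section 6.

## 2. An example

Consider matching pennies, in which player I pays one unit when the coins match, and add to each payoff an independent error with mean zero and finite variance. If player I shows heads with probability $\pi$, player II can place the expected loss anywhere between $\pi$ and $1-\pi$, and can move it at will. The average loss recorded for a strategy therefore need not converge, and it is no estimate of $F$. The choice $\pi=1$ has the worst possible guarantee, yet player II can make it look best for as long as he likes.

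To make a strategy look good, however, player II must really give up winnings. So player I does not have to discover which strategies are good. It is enough that he leave each strategy as soon as its *total* account becomes too unfavorable.

## 3. The class of rules $\{P\}_m$

Fix a sequence $p_1,p_2,\dots$ that is dense in $A^*$, and constants satisfying

$$\alpha>0,\qquad \beta>\tfrac12,\qquad \alpha+\beta<1.\tag{3.1}$$

One may take the rational points of $A^*$ in any order, with $\alpha=\frac14$ and $\beta=\frac23$.

Player I uses only members of this sequence, and $p_{i_t}$ denotes the one used in the $t$th subgame. Let $n_i(t)$ be the number of subgames $s\le t$ with $i_s=i$, and let $S_i(t)$ be the total loss in those subgames. Both are $0$ for $t=0$. The rule is:

*In the $t$th subgame, let $i_t$ be the least of the indices $i\le t^\alpha$ that minimize the score*

$$\frac{S_i(t-1)-t^\beta}{n_i(t-1)+1}.\tag{3.2}$$

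The class $\{P\}_m$ consists of all rules of this form. None of them involves $M$ or $v_G$.

For example, let $\alpha=\frac14$, $\beta=\frac23$ and $t=64$, so that $p_1$ and $p_2$ are available and $t^\beta=16$. Suppose that $p_1$ has lost 24 units in 39 subgames and $p_2$ has lost 20 units in 24 subgames. The scores are $8/40$ and $4/25$, so player I uses $p_2$.

## 4. The method of proof

The best guarantee among the strategies available in the $t$th subgame is

$$c_t=\min_{i\le t^\alpha}F(p_i).\tag{4.1}$$

Every $P_{(a,b)}$ has mean at most $M^{1/2}$ in absolute value, so (1.1) gives

$$|F(p)-F(p')|\le M^{1/2}\sum_{j=1}^m|p(j)-p'(j)|.\tag{4.2}$$

Thus $F$ is continuous. Since the $p_i$ are dense, $c_t$ decreases to $v_G$.

The plan is as follows. The allowance $t^\beta$ eventually exceeds all chance fluctuations. From then on, an index attaining the minimum in (4.1) has score at most $c_t$, and hence so does the index actually chosen. This means that the chosen strategy has lost at most $c_t$ per use, apart from an excess of order $t^\beta$. Its excess does not change while it is idle. At most $N^\alpha$ strategies are used by time $N$, so the total excess is of order at most $N^{\alpha+\beta}=o(N)$.

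## 5. The proof

Assume (i) and (ii), and fix $P\in\{P\}_m$ and $Q$. Let $\mathcal F_{t-1}$ be the $\sigma$-field generated by the first $t-1$ subgames and the choices $i_t$ and $q_t\in B^*$ made for the $t$th. Then

$$\mu_t:=E(X_t\mid\mathcal F_{t-1})=R(p_{i_t},q_t)\le F(p_{i_t}),\qquad |\mu_t|\le M^{1/2},\qquad EX_t^2\le M.\tag{5.1}$$

Define

$$Z_i(t)=\sum_{s\le t,\ i_s=i}(X_s-\mu_s).$$

Each $Z_i$ is a square-integrable martingale, because $i_s$ is $\mathcal F_{s-1}$-measurable. For such a martingale, Kolmogorov's inequality [5] states that $\Pr(\max_{t\le n}|Z_i(t)|>\lambda)\le EZ_i(n)^2/\lambda^2$ for all $\lambda>0$.

**LEMMA 5.1.** *With probability one, $\max_i|Z_i(t)|=o(t^\beta)$ and $X_t=o(t^\beta)$.*

**PROOF.** Martingale increments are orthogonal, and each subgame contributes to just one $Z_i$. Hence $\sum_i EZ_i(n)^2=\sum_{t\le n}E(X_t-\mu_t)^2\le Mn$. Choose $\gamma$ with $\frac12<\gamma<\beta$. Summing Kolmogorov's inequality over $i$ gives

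$$\Pr\Big(\max_i\max_{t\le n}|Z_i(t)|>n^\gamma\Big)\le Mn^{1-2\gamma}.$$

These bounds are summable over $n=2,4,8,\dots$. By the Borel–Cantelli lemma, almost surely $\max_i|Z_i(t)|\le(2t)^\gamma$ for all large $t$. The second assertion follows from $X_t=\mu_t+Z_{i_t}(t)-Z_{i_t}(t-1)$. ∎

**LEMMA 5.2.** *With probability one, for all large $N$,*

$$\sum_{t=1}^N X_t\le\sum_{t=1}^N c_t+2N^{\alpha+\beta}.\tag{5.2}$$

**PROOF.** Fix an outcome for which (5.1) and Lemma 5.1 hold. Choose $T$ so that $\max_i|Z_i(t-1)|+|c_t|\le t^\beta$ and $X_t\le t^\beta$ for all $t>T$.

Let $t>T$, and take $g\le t^\alpha$ with $F(p_g)=c_t$. By (5.1),

$$S_g(t-1)\le c_t\,n_g(t-1)+Z_g(t-1)\le c_t\,\big(n_g(t-1)+1\big)+t^\beta.$$

So the score (3.2) of $g$ is at most $c_t$, and therefore so is the score of the chosen index $i=i_t$. Since $n_i(t)=n_i(t-1)+1$, this gives

$$S_i(t)=S_i(t-1)+X_t\le c_t\,n_i(t)+2t^\beta.\tag{5.3}$$

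For every index $i$, define the excess

$$D_i(t)=\sum_{s\le t,\ i_s=i}(X_s-c_s).$$

As $c_s\ge c_t$ for $s\le t$, (5.3) shows that $D_i(t)\le 2t^\beta$ whenever $i$ is chosen at a time $t>T$. When $i$ is not chosen, $D_i$ does not change. Hence

$$D_i(N)\le\max\{D_i(T),\,2N^\beta\}\qquad\text{for all } i \text{ and all } N\ge T.$$

At most $T$ of the numbers $D_i(T)$ are nonzero, so for large $N$ we have $D_i(N)\le2N^\beta$ for all $i$ at once. Only indices $i\le N^\alpha$ are used in the first $N$ subgames, and summing over them gives (5.2). ∎

**THEOREM 5.1.** *If $G$ satisfies* (i) *and* (ii), *then for every $P\in\{P\}_m$ and every rule $Q$,*

$$\Pr\Big(\limsup_{N\to\infty}N^{-1}\sum_{t=1}^N X_t\le v_G\ \Big|\ P,Q\Big)=1.$$

**PROOF.** Divide (5.2) by $N$, and recall that $c_t\to v_G$ and $\alpha+\beta<1$. ∎

This proves the theorem of the introduction. To obtain a rate we need only choose the order of the $p_i$. For $k\ge0$, let $\Gamma_k$ consist of the points of $A^*$ whose coordinates are multiples of $2^{-k}$. A *dyadic list* enumerates $\Gamma_0$, then $\Gamma_1\setminus\Gamma_0$, then $\Gamma_2\setminus\Gamma_1$, and so on.

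**THEOREM 5.2.** *Let $G$ satisfy* (i) *and* (ii), *and let $0<\epsilon<1/(2m)$. Let $P$ be the rule* (3.2) *with a dyadic list, $\alpha=(m-1)/(2m)$ and $\beta=(1+\epsilon)/2$. Then for every rule $Q$,*

$$\Pr\Big(\sum_{t=1}^N X_t>Nv_G+N^{(2m-1)/(2m)+\epsilon}\ \text{ for infinitely many } N\ \Big|\ P,Q\Big)=0.$$

**PROOF.** Here $\alpha+\beta=(2m-1)/(2m)+\epsilon/2$, so (3.1) holds. For large $t$, choose $k\ge0$ with $2^{k+1}\le t^{1/(2m)}<2^{k+2}$. Then $\Gamma_k$ has at most $(2^k+1)^{m-1}\le t^\alpha$ points, so all of them are available in the $t$th subgame.

Given $p\in A^*$, round its first $m-1$ coordinates down to multiples of $2^{-k}$, and add the removed mass to the last coordinate. The resulting $p'\in\Gamma_k$ satisfies $\sum_j|p(j)-p'(j)|\le 2m2^{-k}$. By (4.2),

$$c_t-v_G\le 2mM^{1/2}2^{-k}\le 8mM^{1/2}t^{-1/(2m)}.$$

Thus $\sum_{t\le N}c_t=Nv_G+O(N^{(2m-1)/(2m)})$, and the result follows from (5.2). ∎

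The choice $\epsilon=1/(2m(m+1))$ makes the exponent equal to $(2m+1)/(2m+2)$. Any smaller $\epsilon$ therefore gives a single rule with a better bound than that of [3, Theorem 5.2].

## 6. Remarks

1. Suppose player II uses one strategy $q_0$ throughout. Then (4.2) and (5.1) hold with $R(\cdot,q_0)$ in place of $F$, so both theorems hold with $\inf_pR(p,q_0)$ in place of $v_G$. Our rules are thus asymptotically Bayes, as are those of [3].

2. The rules of [3] are constant on consecutive intervals of lengths $\lfloor n^r\rfloor$, $n=1,2,\dots$, for a fixed $r>1$. The theorem does not require this, but it can be arranged. Choose the constants in (3.1) with $\beta>r/(r+1)$, and apply (3.2) only at the first subgame of each interval, keeping that choice to the end of the interval.

   Lemma 5.1 is unaffected. If an interval begins at a large time $t$ and $i=i_t$, the comparison of scores in Lemma 5.2 gives $D_i(t-1)\le t^\beta+c_t$. The interval has length $O(t^{r/(r+1)})=o(t^\beta)$, so uniformly for $u$ in it,
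   $$D_i(u)-D_i(t-1)=Z_i(u)-Z_i(t-1)+\sum_{s=t}^u(\mu_s-c_s)=o(t^\beta).$$
   Hence $D_i(u)\le2u^\beta$ whenever $i$ is used at a large time $u$. Then (5.2) and Theorem 5.1 follow as before.

3. Baños judges a strategy by its worst average over an interval, and discards his records at each new stage. He must therefore control intervals, stages, the maximal loss within each, and the relations between their lengths. Judging a strategy by its total loss removes all of these steps.

4. The problem was taken up again by Megiddo [8]. The standard modern approach, due to Auer, Cesa-Bianchi, Freund and Schapire [2], goes through adversarial bandits; see Neu [9] for a streamlined analysis. It requires importance-weighted estimates of the unobserved losses, forced exploration or a bias to control these estimates, a potential inequality for exponential weights, and a martingale estimate. The present proof keeps only a martingale estimate, applied to the observed losses themselves, and replaces the other three ingredients by (5.3).

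   The results of [2] and [9] assume bounded payoffs, and their rules use the pure strategy that player I actually drew. They therefore do not give the theorem as stated here. In their setting they give more than we claim, namely an error of order about $N^{1/2}$ relative to the best pure strategy in hindsight.

5. The score (3.2) is not new. Apart from a change of sign and the $1$ in the denominator, it is the inflated sample mean of Cowan and Katehakis [4], who treat a fixed finite set of populations whose sample means converge. Comparing the chosen index with that of a good arm, and examining the last use of each arm, are familiar devices in the theory of optimistic index rules, for which see [7] and [1].

   Optimistic rules have also been used to secure worst-case values. O'Donoghue, Lattimore and Osband [10] do so when the opponent's actions are observed, and Kosoy [6] does so for bandits with a known class of imprecise hypotheses. Oesterheld, Demski and Conitzer [11] use related bookkeeping, with allowances paid to countably many hypotheses, for bounded rewards.

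   The contribution of this note is the observation that the inflated mean, applied to a slowly growing list of mixed strategies, needs no convergence of sample means. The one-sided bound in (5.1) suffices, and it yields the whole of Baños's theorem.

## 7. Acknowledgment

The model and Theorem 5.1 are due to Baños [3]. So is the idea of trying the points of finer and finer grids in $A^*$ and comparing their records with that of a nearly minimax point.

## REFERENCES

[1] AUER, P., CESA-BIANCHI, N. and FISCHER, P. (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning* **47** 235–256.

[2] AUER, P., CESA-BIANCHI, N., FREUND, Y. and SCHAPIRE, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* **32** 48–77.

[3] BAÑOS, A. (1968). On pseudo-games. *Ann. Math. Statist.* **39** 1932–1945.

[4] COWAN, W. and KATEHAKIS, M. N. (2015). Minimal-exploration allocation policies: asymptotic, almost sure, arbitrarily slow growing regret. arXiv:1505.02865.

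[5] DOOB, J. L. (1953). *Stochastic Processes.* Wiley, New York.

[6] KOSOY, V. (2024). Imprecise multi-armed bandits. arXiv:2405.05673.

[7] LAI, T. L. and ROBBINS, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. in Appl. Math.* **6** 4–22.

[8] MEGIDDO, N. (1980). On repeated games with incomplete information played by non-Bayesian players. *Internat. J. Game Theory* **9** 157–167.

[9] NEU, G. (2015). Explore no more: improved high-probability regret bounds for non-stochastic bandits. *Advances in Neural Information Processing Systems* **28**.

[10] O'DONOGHUE, B., LATTIMORE, T. and OSBAND, I. (2021). Matrix games with bandit feedback. *Proc. 37th Conference on Uncertainty in Artificial Intelligence.* arXiv:2006.05145.

[11] OESTERHELD, C., DEMSKI, A. and CONITZER, V. (2023). A theory of bounded inductive rationality. arXiv:2307.05068.
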